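# Robust Seed Selection for Influence Maximization: The Optimal Ratio 1 − 1/e When o(k) Seeds Fail

Claude

*Autonomous unpublished manuscript*

## Abstract

A campaign chooses $k$ seeds in a social network, and up to $m$ of them fail to start the cascade. For the independent cascade model with decaying probabilities, Ding approximated the best worst-case influence within a factor $(1-1/e)/(k-m)$. For polynomially growing $m$, the best constant ratio known to us is $0.387$, and it requires $m\le k/\mathrm{polylog}\,k$. We give a randomized polynomial-time algorithm with ratio
$$1-\frac1e-O\!\left(\Big(\frac{m+\log k}{k}\Big)^{2/3}\right)-\varepsilon,$$
even if the failures are chosen after the seeds are seen. For $m=o(k)$ this is asymptotically optimal unless NP = RP. If the failing set is instead fixed independently of the algorithm's random choices, a second algorithm achieves $1-1/e-\varepsilon$ in expectation for every $m<k$. Both results use the coverage structure of influence and are not claimed for general submodular functions.

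## 1 Introduction

Viral marketing relies on a few early adopters to pass a product on to their contacts. Choosing these seeds is the influence maximization problem of Kempe, Kleinberg and Tardos [12], for which the greedy algorithm achieves the optimal ratio $1-1/e$. That guarantee assumes that every seed cooperates. Ding [5] considers the case in which $m$ of the $k$ seeds may fail, and proves the ratio $(1-1/e)/(k-m)$ for the worst such failure.

The same max-min problem has been studied for monotone submodular functions since Krause et al. [13]. Tzoumas et al. [17] analyse the selection rule used in [5] and obtain a ratio that depends on curvature and on $m$. Orlin, Schulz and Udwani [14] obtain $1-1/e-\varepsilon$ for constant $m$ and $0.387$ for $m=o(\sqrt k)$. They reach $1-1/e$ for larger $m$ if every element has $m$ identical copies. Bogunovic et al. [1] extend $0.387$ to $m=o(k/\log^3k)$, with influence maximization as an application. The bounds of [2] allow linear $m$ but depend on further parameters of the function. Against failures fixed in advance, Kazemi et al. [11] obtain $1/2-\varepsilon$ in a related two-stage model, which stores a larger summary and selects from it afterwards.

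We prove three results for influence functions.

1. *Worst-case failures* (Theorem 2). The ratio $1-1/e-o(1)$ is achievable for every $m=o(k)$. For large $k$, our ratio exceeds $0.40$ even at $m=k/200$.
2. *Failures fixed in advance* (Theorem 3). One random seed set achieves $1-1/e-\varepsilon$ in expectation for all $m<k$ at once.
3. *Limits* (Theorem 4). Unless NP = RP, the constant $1-1/e$ cannot be improved. Our algorithms compete with a planner who knows the failures. Against that planner, under the same assumption, $1-1/e$ is impossible for worst-case failures when $m/k$ is a positive constant.

Several ingredients come from earlier work. We use reverse sampling [3], the concave Poisson relaxation of coverage [6], online gradient ascent [18] and dependent rounding [16]. Our reservation step resembles the payment schemes of proportional voting [15]. Dütting et al. [7] introduced random solutions that remain good after an unknown set is added. Fu, Zhang and Tao [10, Section 7] showed, in that setting, that the Poisson gradient certifies $1-1/e$ for coverage. The case $s=0$ of our Lemma 5 is essentially their certificate.

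Those guarantees hold in expectation for one fixed added set, whereas we must handle all failure sets simultaneously. We do so with a two-level reservation and a tilted certificate whose surplus pays for a union bound. Theorem 3 rests on a separate price inequality, Lemma 7.

## 2 Problem Formulation

Let $G(V,E)$ be a directed graph with $n$ nodes and edge probabilities $p(v,v')$, and let $0\le m<k\le n$. We use the diffusion model of [5].

**Assumption 1 (Independent Cascade).** The working seeds are activated at step $0$. A node activated at step $r-1$ makes one independent attempt on each inactive out-neighbour at step $r$.

**Assumption 2 (Decay).** An attempt along $(v,v')$ at step $r$ succeeds with probability $\delta^{r-1}p(v,v')$, where $0<\delta\le1$.

Fix a horizon $t\in\{1,2,\dots,\infty\}$. Let $F(X)$ be the expected number of nodes, seeds included, that are active after $t$ steps when $X$ is the set of working seeds. For finite $t$, this is the function $\hat F$ as defined in the appendix of [5]. The objective is
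$$\mathrm{OPT}=\max_{|S|\le k}\ \min_{|H|\le m}F(S\setminus H).\tag{1}$$

We compare with the *hindsight optimum*
$$F_j^*(H)=\max\{F(O):O\subseteq V\setminus H,\ |O|\le j\}.$$
As in [14, Lemma 2] and [5, Lemma 3],
$$F_k^*(H)\ge F^*_{k-|H|}(H)\ge F^*_{k-m}(H)\ge \mathrm{OPT}\qquad\text{for }|H|\le m.\tag{2}$$
For the last inequality, take an optimal set of size $k$ and remove $m$ of its nodes, including all those in $H$.

For a vector $x$ we write $x(A)=\sum_{v\in A}x_v$. Running times count arithmetic operations, including exponentials.

## 3 Algorithm Design

Both algorithms work on a list of sets $R_1,\dots,R_N\subseteq V$, which is sampled in Section 4. We call the indices $u\in\{1,\dots,N\}$ *points*, and define
$$\Gamma(X)=\{u:R_u\cap X\ne\emptyset\},\qquad f(X)=|\Gamma(X)|.$$
The quantity $f_j^*(H)$ is defined like $F_j^*(H)$.

### 3.1 Worst-Case Failures

Every point starts with weight $1$. Very influential nodes are selected deterministically, and each of them reserves a fixed amount of weight. The other seeds are drawn at random to cover the remaining weight $w$. Write
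$$h(X)=w(\Gamma(X)),\qquad \Phi(x)=\sum_u w_u\big(1-e^{-x(R_u)}\big).$$
For a failure probability $\beta\in(0,1/2)$, put
$$\tau=\frac{m+\ln(k/\beta)}{k},\qquad K=5+\tau^{-1/3}.$$

**Algorithm 1: Reserve and Sample**

*Procedure* Try$(\Lambda)$:

1. Set $w_u\leftarrow1$ for all $u$, and $C\leftarrow\emptyset$.
2. First for $\rho=K\Lambda$ and then for $\rho=\Lambda$, do the following. While $|C|<k$ and some $v\notin C$ has $h(\{v\})\ge\rho$, add $v$ to $C$ and set $\rho_v\leftarrow\rho$. Each time, lower the weights in $\Gamma(\{v\})$ by a total of $\rho$, keeping them nonnegative.
3. If $|C|=k$, reject. Otherwise set $\ell\leftarrow k-|C|$.
4. Find $x\ge0$, supported on $V\setminus C$, with $x(V)=\ell$ and
$$\langle\nabla\Phi(x),x\rangle\ge\lambda\ell-\Lambda/e,\qquad\text{where }\lambda=\max_{v\notin C}\partial_v\Phi(x).\tag{3}$$
5. Accept if $\lambda\le\Lambda/e$, and reject otherwise.

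*Main routine:*

6. Set $\Lambda\leftarrow3N$. While $\Lambda>1/k$ and Try$(0.9\Lambda)$ accepts, set $\Lambda\leftarrow0.9\Lambda$.
7. Take $C,w,x$ from Try$(\Lambda)$. Let $\tilde L$ denote the set formed by $\ell$ independent draws from $x/\ell$.
8. Sample copies $L$ of $\tilde L$ until $h(L)\ge\mathbb E\,h(\tilde L)-\Lambda$. Output $S=C\cup L$.

Try$(3N)$ accepts, since it gives $C=\emptyset$ and $\lambda\le N$. Hence the final level $\Lambda$ is always accepted. Let $C_1$ and $C_2$ be the nodes added in the first and second passes of line 2.

### 3.2 Failures Fixed in Advance

Here each point offers a price to the nodes that can cover it. Given $x\in[0,1]^V$ and a set $R$, number the nodes of $R$ as $1,\dots,d$ so that $x_1\le\dots\le x_d$. Define
$$P_i=\prod_{j\le i}(1-x_j),\qquad g_d=P_d,\qquad g_{i-1}=\max\{g_i,\ x_iP_{i-1}\}.\tag{4}$$
The set $R$ offers $g_i$ to its $i$-th node and $0$ to nodes outside $R$. The number $g_0$ is used only in the analysis. By backward induction, $0\le g_i\le P_i\le1$. Let $\mathbf g(x)\in[0,N]^V$ be the sum of the offers of $R_1,\dots,R_N$.

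We use Srinivasan's rounding theorem [16]. Given $x\in[0,1]^V$ with $x(V)=k$, one can efficiently sample a $k$-element set $S$ such that
$$\Pr[S\cap A=\emptyset]\le\prod_{v\in A}(1-x_v)\qquad\text{for all }A\subseteq V.\tag{5}$$

**Algorithm 2: Price Ascent**

1. Set $T=\lceil4nN/\varepsilon\rceil^2$ and $\eta=1/(N\sqrt T)$. Choose any $x^1$ in $\mathcal P=\{x\in[0,1]^V:x(V)=k\}$.
2. For $j=1,\dots,T$, let $x^{j+1}$ be the Euclidean projection of $x^j+\eta\,\mathbf g(x^j)$ onto $\mathcal P$.
3. Choose $j\in\{1,\dots,T\}$ uniformly, and output the rounding $S$ of $x^j$.

## 4 Influence Spread Estimation

### 4.1 Expected Influence

We first check that decay preserves the coverage structure. Give each edge one independent uniform label $\xi_{vv'}\in[0,1]$. Declare an attempt at step $r$ successful when $\xi_{vv'}\le\delta^{r-1}p(v,v')$. Each label is inspected at most once, so this process has the correct distribution. Let $A_\xi(X)$ be the set of nodes active by step $t$.

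**Lemma 1.** *For every $\xi$ and $X$, we have $A_\xi(X)=\bigcup_{v\in X}A_\xi(\{v\})$.*

*Proof.* Call a path $v_0,\dots,v_j$ with $j\le t$ *open* if $\xi_{v_{i-1}v_i}\le\delta^{i-1}p(v_{i-1},v_i)$ for all $i$. The path along which a node is activated is open.

Conversely, consider an open path with $v_0\in X$. If $v_{i-1}$ is active by step $i-1$, its attempts occur by step $i$. Since $\delta\le1$, the node $v_i$ is then active by step $i$. Thus $A_\xi(X)$ is the set of endpoints of open paths from $X$, and openness does not depend on $X$. ∎

### 4.2 Estimation by Sampling

For each point $u$, independently draw labels $\xi$ and a uniform node $z$. Set $R_u=\{v:z\in A_\xi(\{v\})\}$, which takes $n$ simulations. The following bound is standard.

**Theorem 1.** *Let $\varepsilon_0,\beta_0\in(0,1)$ and $N=\lceil3n\varepsilon_0^{-2}\ln(4n/\beta_0)\rceil$. With probability at least $1-\beta_0$, every $X\subseteq V$ satisfies*
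$$(1-\varepsilon_0)F(X)\le\frac nNf(X)\le(1+\varepsilon_0)F(X).$$

*Proof.* By Lemma 1, $f(X)$ is binomial with mean $NF(X)/n\ge N|X|/n$. By the Chernoff bound, a nonempty $X$ violates the claim with probability at most $2(\beta_0/4n)^{|X|}$. The sum over all nonempty $X$ is at most $\sum_{j\ge1}2(\beta_0/4)^j\le\beta_0$. ∎

On this event, a ratio $\gamma\le1$ for $f$ gives the ratio $\gamma-2\varepsilon_0$ for $F$.

## 5 Approximation Analysis

### 5.1 Worst-Case Failures

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Let $\varepsilon\in(0,1)$, $\beta\in(0,1/2)$ and $\tau=(m+\ln(k/\beta))/k$. Run Algorithm 1 on a sample with $\varepsilon_0=\varepsilon/2$ and $\beta_0=\beta$. In expected time polynomial in $n$, $1/\varepsilon$ and $\log(1/\beta)$, it returns a set $S$ with $|S|\le k$. With probability at least $1-2\beta$, simultaneously for all $H$ with $|H|\le m$,*
$$F(S\setminus H)\ \ge\ \Big(1-\frac1e-5\tau^{2/3}-16\tau-\varepsilon\Big)F_k^*(H).$$
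*By (2), the same ratio holds for objective (1).*

For $m=o(k)$, the choice $\beta=\varepsilon=1/k$ gives the ratio $1-1/e-o(1)$.

*Proof of Theorem 2.* The ratio is negative for $\tau\ge0.02$, so assume $\tau<0.02$. Then $k>34$, so $\ln(k/\beta)\ge1$ and $m+1\le\tau k$. Put
$$s=3\tau^{1/3}<1,\qquad b=\frac1{1+s},\qquad a=be^{s-1},\qquad\theta=a-\frac be,\qquad\kappa=\frac23+\frac1{2\theta}.$$
Since $1+s\le e^s\le(1+s)(1+s^2/2)$ on $[0,1]$, we have
$$\frac1e\le a\le\frac1e+\frac{s^2}{2e},\qquad\theta\ge\frac{s}{e(1+s)},\qquad\kappa\le2.03+\frac{1.36}s.\tag{6}$$
As $K=5+3/s$, it follows that
$$K-1\ge e\kappa\ln2,\qquad K\ge\kappa+2.\tag{7}$$

We use five lemmas, all proved in the Appendix. Their notation refers to the final level $\Lambda$.

**Lemma 2.** *Line 4 can be carried out with $O(\ell^3)$ gradient evaluations. Each trial in line 8 succeeds with probability at least $1/k$.*

**Lemma 3.** *If $|H|\le m$ and $f_k^*(H)>0$, then $k\Lambda\le3.1\,f_k^*(H)$.*

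**Lemma 4.** *Let $|H|\le m$ and $Q=C\setminus(H\cap C_1)$. For every $O$ disjoint from $H$,*
$$f(S\setminus H)\ge\rho(C)+h(Q\cup L)-K\Lambda m,\qquad f(O)\le\rho(C)+h\big(Q\cup(O\setminus C)\big).$$

**Lemma 5.** *For all $Q\subseteq C$ and $O'\subseteq V\setminus C$ with $|O'|\le k$,*
$$\mathbb E\,h(Q\cup\tilde L)\ge(1-a)\,h(Q\cup O')+\theta h(Q)-(|C|+1)\Lambda/e.$$

**Lemma 6.** *Let $z=|C_1|\ln2+\ln(k/\beta)$. With probability at least $1-\beta$, every $Q$ with $C_2\subseteq Q\subseteq C$ satisfies*
$$h(Q\cup L)\ge\mathbb E\,h(Q\cup\tilde L)-\theta h(Q)-\Lambda-\kappa\Lambda z.$$

Line 6 tries $O(\log(Nk))$ levels, so Lemma 2 gives the running time.

Assume the event of Lemma 6. Fix $H$ with $|H|\le m$ and $f_k^*(H)>0$, and let $O$ attain $f_k^*(H)$. When we combine Lemmas 4, 5 and 6, the terms $\theta h(Q)$ cancel:
$$\begin{aligned}
f(S\setminus H)&\ge\rho(C)+(1-a)\,h\big(Q\cup(O\setminus C)\big)-\frac{(|C|+1)\Lambda}e-\Lambda-\kappa\Lambda z-K\Lambda m\\
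&\ge(1-a)f(O)+\Big[a\rho(C)-\frac{|C|\Lambda}{e}-\kappa\Lambda|C_1|\ln2\Big]-\Lambda\Big(Km+2+\kappa\ln\frac k\beta\Big).
\end{aligned}$$

We have $\rho(C)=\Lambda|C|+(K-1)\Lambda|C_1|$ and $a\ge1/e$. By (7), the square bracket is therefore nonnegative. Also by (7), the last subtracted term is at most $K\Lambda\tau k$. Lemma 3 and (6) now give
$$\frac{f(S\setminus H)}{f_k^*(H)}\ge1-\frac1e-\frac{9\tau^{2/3}}{2e}-3.1\big(5\tau+\tau^{2/3}\big)\ge1-\frac1e-5\tau^{2/3}-16\tau.$$
If $f_k^*(H)=0$, the corresponding bound on $f(S\setminus H)$ is trivial. Theorem 1 transfers the bound to $F$. ∎

### 5.2 Failures Fixed in Advance

Whether a user will cooperate may be unknown and yet unaffected by our choice of seeds. In that case no restriction on $m$ is needed.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1)$. Run Algorithm 2 on a sample with $\varepsilon_0=\beta_0=\varepsilon/4$. It does not use $m$, and takes time polynomial in $n$ and $1/\varepsilon$. For every fixed $H\subseteq V$ with $|H|<k$, its output satisfies*
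$$\mathbb E\,F(S\setminus H)\ge\Big(1-\frac1e-\varepsilon\Big)F^*_{k-|H|}(H).$$

By (2), this benchmark is at least $\mathrm{OPT}$ whenever $|H|\le m$.

*Proof of Theorem 3.* The main step is the following inequality, proved in the Appendix.

**Lemma 7.** *For every $x\in[0,1]^V$ and all disjoint $H,O\subseteq V$,*
$$\sum_u\Big(1-\prod_{v\in R_u\setminus H}(1-x_v)\Big)\ge\Big(1-\frac1e\Big)f(O)+\langle\mathbf g(x),\,x-\mathbf 1_{H\cup O}\rangle.$$

Let $O$ attain $F^*_{k-|H|}(H)$. Let $y\in\mathcal P$ be the indicator vector of a $k$-element superset of $H\cup O$. Projection does not increase the distance to $y$, so
$$\|x^{j+1}-y\|^2\le\|x^j-y\|^2+2\eta\langle\mathbf g(x^j),x^j-y\rangle+\eta^2nN^2.$$
Sum over $j$, and use $\|x^1-y\|^2\le n$ and $\mathbf g\ge0$. This gives
$$\frac1T\sum_{j=1}^T\langle\mathbf g(x^j),x^j-\mathbf 1_{H\cup O}\rangle\ge-\frac n{2\eta T}-\frac{\eta nN^2}2=-\frac{nN}{\sqrt T}\ge-\frac\varepsilon4.$$

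Condition on the sample. By (5) and Lemma 7,
$$\mathbb E\,f(S\setminus H)\ge(1-1/e)f(O)-\varepsilon/4.$$
Since $f(O)$ is a nonnegative integer, this gives the ratio $1-1/e-\varepsilon/4$ for $f$. Passing to $F$ costs $\varepsilon/2$ for estimation error and $\varepsilon/4$ for the chance of a bad sample. ∎

## 6 Hardness

Part (a) below adapts known hardness [8, 14] to the present model. Part (b) shows that the hindsight guarantee of Theorem 2 must deteriorate as $m/k$ grows.

**Theorem 4.** *Fix a rational $\mu\in[0,1)$ and $\varepsilon>0$, and consider instances with $m=\mu k$. Unless NP = RP, no randomized polynomial-time algorithm returns, with probability at least $1/2$ on every instance, a set $S$ of at most $k$ seeds with guarantee (a). The same holds for guarantee (b).*

*(a) $\min_{|H|\le m}F(S\setminus H)\ge(1-1/e+\varepsilon)\,\mathrm{OPT}$.*

*(b) $F(S\setminus H)\ge(\varphi(\mu)+\varepsilon)F^*_{k-m}(H)$ for all $|H|\le m$, where $\varphi(\mu)=(1-\mu)\big(1-e^{-1/(1-\mu)}\big)$.*

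The function $\varphi$ is strictly decreasing, and $\varphi(\mu)=1-1/e-(1-2/e)\mu+O(\mu^2)$.

*Proof.* We use the following result of Feige, Lovász and Tetali [9], which builds on [8]. For every $\varepsilon'>0$, given a set system on a universe $U$ and an integer $r$, it is NP-hard to distinguish two cases:

- *Yes:* some $r$ sets cover $U$.
- *No:* for every $j$, any $j$ sets cover at most $(1-e^{-j/r}+\varepsilon')|U|$ elements.

Their statement uses $(1-1/r)^j$, for $j$ up to any constant multiple of $r$. The form above follows because bounded $r$ can be handled by enumeration, and the bound is trivial for $j\ge r\ln(1/\varepsilon')$.

Take $\varepsilon'=\varepsilon/3$. Choose a positive integer $q$ such that $\mu q$ and $q/(1-\mu)$ are integers. Set $k=qr/(1-\mu)$, so that $k-m=qr$. Make $q$ disjoint copies of the set system. Represent each set by a node and each element by $B$ nodes, with edges of probability $1$ from sets to their elements. Choose $B$ so that $W=qB|U|\ge k/\varepsilon'$. The seeds themselves then contribute at most $\varepsilon'W$, and $F$ can be computed exactly.

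For (a), add $m$ hubs, each joined with probability $1$ to $W$ private out-neighbours. In the Yes case, the hubs together with the $q$ covers show that $\mathrm{OPT}\ge W$. Given an output $S$, let $H\subseteq S$ have size $\min\{m,|S|\}$ and contain all hubs of $S$. At most $qr$ seeds remain. In the No case, concavity gives $F(S\setminus H)\le(1-1/e+2\varepsilon')W$.

For (b), use no hubs, and represent each set by $m+1$ nodes. In the Yes case, $F^*_{k-m}(H)\ge W$ for all $|H|\le m$. Given $S$, the $\mu q$ copies with the fewest seeds contain at most $m$ seeds in total. Let $H\subseteq S$ contain these seeds and have size $\min\{m,|S|\}$. At most $qr$ seeds remain, and they lie in $(1-\mu)q$ copies. In the No case, concavity gives $F(S\setminus H)\le(\varphi(\mu)+2\varepsilon')W$.

In both constructions, computing $F(S\setminus H)$ would distinguish Yes from No with one-sided error. ∎

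## 7 Conclusion

Under Assumptions 1 and 2, protecting against $o(k)$ worst-case seed failures costs nothing in the asymptotic approximation ratio. The same is true, in expectation, for any number $m<k$ of failures fixed in advance.

Theorem 2 is vacuous once $m/k$ exceeds about $0.018$, and we do not improve the ratio for objective (1) in that range. For small constant $\mu=m/k$, the optimal loss against the hindsight optimum lies between $\Omega(\mu)$ and $O(\mu^{2/3})$ if NP ≠ RP. Its exact order remains open.

## A Proofs of the Lemmas

We first record three facts about any call Try$(\Lambda)$. The difference $f(X)-h(X)$ is the weight removed from $\Gamma(X)$, so
$$\rho(X\cap C)+h(X)\le f(X)\le\rho(C)+h(X).\tag{8}$$

If $|C|<k$, then
$$h(\{v\})<\Lambda\ \ (v\notin C),\qquad\Lambda+h(\{v\})<K\Lambda\ \ (v\in C_2).\tag{9}$$
The first inequality is the stopping rule. For the second, $v\in C_2$ covered weight less than $K\Lambda$ after the first pass, and then removed $\Lambda$ of it.

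Finally, if $|C|<k$, every $A\subseteq V$ satisfies
$$\Pr[\tilde L\cap A\ne\emptyset]=1-(1-x(A)/\ell)^\ell\ge1-e^{-x(A)}.\tag{10}$$
The equality also lets us compute the expectation in line 8.

**Proof of Lemma 2.** We use Frank–Wolfe steps from any feasible $x$. Suppose (3) fails. Let $v$ attain $\lambda$, and put $d=\ell\mathbf 1_{\{v\}}-x$. Then $\langle\nabla\Phi(x),d\rangle>\Lambda/e$.

We have $|d(R_u)|\le\ell$, and (9) gives $\sum_uw_u|d(R_u)|\le2\ell\Lambda$. By Taylor's theorem,
$$\Phi(x+\gamma d)\ge\Phi(x)+\gamma\Lambda/e-\gamma^2\ell^2\Lambda\qquad(0\le\gamma\le1).$$
With $\gamma=1/(6\ell^2)$, the gain is at least $\Lambda/(30\ell^2)$. Since $0\le\Phi\le\ell\Lambda$, there are at most $30\ell^3$ steps.

For line 8, let $M=\mathbb E\,h(\tilde L)$, and let $\pi$ be the success probability of a trial. If $M\le\Lambda$, then $\pi=1$. Otherwise $h(\tilde L)\le k\Lambda$ gives $M\le\pi k\Lambda+(M-\Lambda)$, so $\pi\ge1/k$. ∎

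**Proof of Lemma 3.** If $\Lambda\le1/k$, the claim follows from $f_k^*(H)\ge1$. Otherwise the level $\Lambda'=0.9\Lambda$ was rejected. In this proof, $C,w,x,\ell,\lambda$ and $\tilde L$ refer to that call. We show that
$$f_k^*(H)\ge(k-m-1)\Lambda'/e.\tag{11}$$
This suffices, since $k-m-1\ge0.98k$ and $e/(0.9\cdot0.98)<3.1$.

If $|C|=k$, then (8) gives $f(C\setminus H)\ge(k-m)\Lambda'$, which implies (11).

Otherwise $\lambda>\Lambda'/e$. By (10) and the inequality $1-e^{-y}\ge ye^{-y}$,
$$\mathbb E\,h(\tilde L\setminus H)\ge\sum_uw_u\,x(R_u\setminus H)\,e^{-x(R_u)}=\sum_{v\notin H}x_v\,\partial_v\Phi(x).$$
For $v\notin C$, (9) gives $x_v\partial_v\Phi(x)\le x_ve^{-x_v}\Lambda'\le\Lambda'/e$. Together with (3), this yields
$$\mathbb E\,h(\tilde L\setminus H)\ge\big(\ell-1-|H\setminus C|\big)\Lambda'/e.$$
The set $(C\cup\tilde L)\setminus H$ avoids $H$ and has at most $k$ nodes. By (8), its expected $f$-value is at least the last bound plus $\Lambda'|C\setminus H|$. This proves (11). ∎

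**Proof of Lemma 4.** The set $S\setminus H$ is obtained from $Q\cup L$ by deleting $H\cap(C_2\cup L)$. By (8) and the subadditivity of $h$,
$$f(S\setminus H)\ge\rho(C)+h(Q\cup L)-\rho(H\cap C)-\sum_{v\in H\cap(C_2\cup L)}h(\{v\}).$$
A node of $H\cap C_1$ contributes $K\Lambda$ to the subtracted terms. By (9), every other node of $H$ contributes less. This proves the first inequality. The second follows from (8), because $O\cap C\subseteq Q$. ∎

**Proof of Lemma 5.** Fix a point $u$, and put $y=x(R_u)$ and $o=|O'\cap R_u|$. We claim that
$$\Pr[u\in\Gamma(Q\cup\tilde L)]\ge(1-a)\mathbf 1[u\in\Gamma(Q\cup O')]+\theta\,\mathbf 1[u\in\Gamma(Q)]+be^{-y}(y-o).\tag{12}$$
By (10), the left side is always at least $1-e^{-y}$. There are three cases.

1. If $u\in\Gamma(Q)$, the left side is $1$. The right side is at most $1-a+\theta+b/e=1$.
2. If $u\notin\Gamma(Q)$ and $o=0$, the right side is $bye^{-y}\le1-e^{-y}$.
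3. If $u\notin\Gamma(Q)$ and $o\ge1$, it suffices to show $e^{-y}(1-b+by)\le a$. Since $1-b=bs$, this expression equals $be^s(y+s)e^{-(y+s)}$, which is at most $be^{s-1}=a$.

Multiply (12) by $w_u$ and sum over $u$. By (3), the last terms sum to
$$b\Big(\langle\nabla\Phi(x),x\rangle-\sum_{v\in O'}\partial_v\Phi(x)\Big)\ge b\big(\lambda\ell-\Lambda/e-\lambda k\big)\ge-\frac{(|C|+1)\Lambda}e.$$
The final step uses $b\le1$ and the acceptance condition $\lambda\le\Lambda/e$. ∎

**Proof of Lemma 6.** We use the self-bounding inequality of [4]. Let $Z\ge0$ be a function of independent variables. Suppose there are functions $Z_i$, not depending on the $i$-th variable, with $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$. Then, for $y>0$,
$$\Pr[Z\ge\mathbb EZ+y]\le\exp\Big(-\frac{y^2}{2\,\mathbb EZ+2y/3}\Big).$$
The bound is at most $e^{-z}$ for $y=\sqrt{2z\,\mathbb EZ}+2z/3$. By the AM–GM inequality, this $y$ is at most $\theta\,\mathbb EZ+\kappa z$.

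Define the overlap $Y_Q(X)=w(\Gamma(Q)\cap\Gamma(X))$, and take $Z=Y_Q(\tilde L)/\Lambda$. Obtain $Z_i$ by omitting the $i$-th draw. Then $\Lambda(Z-Z_i)$ is the weight in $\Gamma(Q)$ covered by that draw and by no other. These weights sum to at most $\Lambda Z$, and each is below $\Lambda$ by (9). Since $Y_Q\le h(Q)$, we obtain
$$\Pr\big[Y_Q(\tilde L)>\mathbb E\,Y_Q(\tilde L)+\theta h(Q)+\kappa\Lambda z\big]\le e^{-z}.$$

There are $2^{|C_1|}$ choices of $Q$, so the union of these events has probability at most $\beta/k$. The set $L$ is distributed as $\tilde L$ conditioned on an event of probability at least $1/k$. Hence, with probability at least $1-\beta$, none of these events occurs for $L$. The claim now follows from the test in line 8 and the identity $h(Q\cup X)=h(Q)+h(X)-Y_Q(X)$. ∎

**Proof of Lemma 7.** Both sides are sums over points, so we treat one set $R$, numbered as in (4). Replace $H$ and $O$ by their intersections with $R$. Put
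$$D=H\cup O,\qquad G_i=\sum_{j>i}x_jg_j,\qquad\pi(J)=\prod_{j\in R\setminus J}(1-x_j).$$
We must show that
$$\pi(H)+G_0-g(D)\le\begin{cases}1,&O=\emptyset,\\1/e,&O\ne\emptyset.\end{cases}\tag{13}$$
For the fixed ordering, all quantities are continuous in $x$. We may therefore assume that all $x_j<1$, so every $P_i$ and $g_i$ is positive.

*Step 1: $G_i\le g_i\ln(P_i/g_i)$ for $0\le i\le d$.*

Both sides vanish at $i=d$. Assume the bound for some $i\ge1$, and write $y=x_i$ and $\gamma=g_i/P_{i-1}$. Then
$$\frac{G_{i-1}}{P_{i-1}}\le\psi:=\gamma\ln\frac{(1-y)e^y}{\gamma},\qquad\frac{g_{i-1}}{P_{i-1}}=\max\{\gamma,y\}.$$
Since $(1-y)e^y\le1$, we have $\psi\le\gamma\ln(1/\gamma)$. This settles the case $\gamma\ge y$. It also settles the case $\gamma<y\le1/e$, because $\gamma\ln(1/\gamma)$ increases on $(0,1/e]$.

In the remaining case, $y>\gamma$ and $y>1/e$. Then
$$\psi\le(1-y)e^{y-1}\le y\cdot\frac{2(1-y)}{1+y}\le y\ln\frac1y.$$
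The first inequality maximizes $\psi$ over $\gamma$. The second uses $e^{y-1}\le2y/(1+y)$ on $[1/e,1]$. This holds at both endpoints, and its left side is convex while its right side is concave. The third is the standard bound $\ln(1/y)\ge2(1-y)/(1+y)$ on $(0,1]$.

This completes the induction. At $i=0$ it gives
$$G_0\le g_0\ln(1/g_0)\le\min\{1/e,\ 1-g_0\}.\tag{14}$$

*Step 2: if $J\subseteq\{i+1,\dots,d\}$, then $\pi(J)\le g_i+g(J)$.*

Write $J=\{j_1<\dots<j_r\}$ and $j_0=i$. Restore the missing factors of $\pi(J)$ in increasing order of index. When factor $j$ is restored, all factors of smaller index are present. The product therefore drops by at most $x_jP_{j-1}\le g_{j-1}$. It ends at $P_d=g_d$. Since $g_0\ge g_1\ge\dots\ge g_d$,
$$\pi(J)\le g_d+\sum_{c=1}^rg_{j_c-1}\le g_{j_r}+\sum_{c=1}^rg_{j_{c-1}}=g_i+g(J).$$

*Step 3: proof of (13).*

If $O=\emptyset$, Step 2 with $i=0$ gives $\pi(H)\le g_0+g(D)$. Now use $G_0\le1-g_0$ from (14).

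Otherwise choose $o\in O$ and let $i=\min D$. We have $H\subseteq D\setminus\{o\}$ and $x_i\le x_o$. Hence
$$\pi(H)\le(1-x_o)\pi(D)\le(1-x_i)\pi(D)=\pi(D\setminus\{i\})\le g(D),$$
where the last inequality is Step 2. Now use $G_0\le1/e$ from (14). ∎
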